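# A SHORT PROOF OF THE FIXED-SHIFT ERROR BOUND FOR LANCZOS APPROXIMATIONS TO THE MATRIX EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive semi-definite matrix $A$, the error of the shift-and-invert Lanczos approximation to $\exp(-\tau A)v$ is controlled by the error of approximating $\exp(-t)$ on $[0,\infty)$ by functions $p(t)/(1+\gamma t)^j$ with $\deg p<j$. Van den Eshof and Hochbruck showed that, for a fixed shift $0<\gamma<1$, the latter error decays at least exponentially in $\sqrt j$, at an explicit rate. We give a short, self-contained proof of their theorem, with twice their exponent. It uses Cauchy's integral formula for a Gaussian and the inequality of arithmetic and geometric means. The same argument yields the bound $3\exp\big(1/\gamma-\tfrac32(j^2/\gamma)^{1/3}\big)$ for all $\gamma>0$ and $j\ge1$.

**1. Introduction.** Let $A$ be symmetric and positive semi-definite. The shift-and-invert method of Moret and Novati [4] and of van den Eshof and Hochbruck [8] approximates $\exp(-\tau A)v$ by running the Lanczos process on $(I+\gamma A)^{-1}$, where $\gamma>0$. Its error can be bounded independently of $\|A\|$ in terms of the quantities

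$$E_j^k(\gamma):=\inf_{p\in\Pi_k}\ \sup_{t\ge0}\left|\exp(-t)-\frac{p(t)}{(1+\gamma t)^j}\right|, \tag{1.1}$$

where $\Pi_k$ denotes the real polynomials of degree at most $k$. The shift does not change during the iteration, so one needs to know how (1.1) decays for fixed $\gamma$. The main theorem of van den Eshof and Hochbruck [8, Theorem 3.3] states that for $0<\gamma<1$,

$$\left(E_j^{j-1}(\gamma)\right)^{1/\sqrt j}\le\kappa_j,\quad\text{where}\quad\lim_{j\to\infty}\kappa_j=\exp\left(-\sqrt{\frac{2(1-\gamma)}{\gamma}}\right). \tag{1.2}$$

Their proof starts from two inequalities of Saff, Schönhage and Varga [6], which come from a weighted least squares problem solved with Laguerre polynomials. A second route goes through saddle point asymptotics of Chebyshev coefficients, as in the work of Boyd [2] and of Xue and Zhang [10].

The purpose of this note is to prove (1.2) directly, without orthogonal polynomials, series expansions or asymptotic analysis. We write down an approximation whose error is bounded by a single integral, and we estimate that integral in three lines.

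Section 2 explains the idea. Section 3 contains the complete proof of (1.2). In Section 3.1 we derive a sharper bound and apply it to the Lanczos method, and in Section 3.2 we compare our argument with earlier work.

**2. Motivation.** The substitution $z=i\sqrt{\gamma t}$ gives $\exp(-t)=\exp(z^2/\gamma)$ and $1+\gamma t=1-z^2$. We therefore have to approximate a Gaussian on the imaginary axis by an even rational function with poles at $\pm1$. Set

$$F(z)=\exp(z^2/\gamma),\qquad B(z)=\frac{z-1}{z+1}.$$

Since $F$ decays along every vertical line, Cauchy's formula represents it as a superposition of the kernels $1/(w\mp z)$, with $w$ on a vertical line in the right half-plane. Multiplying $1/(w-z)$ by $1-(B(w)/B(z))^j$ removes its pole at $z=w$ and puts a pole at $z=1$ instead. This changes the kernel very little, because $|B|=1$ on the imaginary axis and $|B|<1$ to the right of it.

**3. A priori error estimation.** Carrying out this replacement gives the following bound.

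LEMMA 3.1. *For all $\gamma>0$, $j\ge1$ and $x>0$,*

$$E_j^{j-1}(\gamma)\le\frac1{\pi x}\int_{-\infty}^{\infty}\exp\left(\frac{x^2-y^2}{\gamma}\right)|B(x+iy)|^j\,\mathrm dy. \tag{3.1}$$

*Proof.* Let $z$ be purely imaginary and write $w=x+iy$. Apply Cauchy's formula to $F$ on the rectangle with corners $\pm x\pm iY$ and let $Y\to\infty$. The contributions of the horizontal sides tend to zero, and since $F$ is even we obtain

$$F(z)=\frac1{2\pi}\int_{-\infty}^\infty F(w)\left(\frac1{w-z}+\frac1{w+z}\right)\mathrm dy. \tag{3.2}$$

Define

$$S(z)=\frac1{2\pi}\int_{-\infty}^\infty F(w)\,\frac{1-(B(w)/B(z))^j}{w-z}\,\mathrm dy .$$

The fraction in the integrand equals

$$\frac1{(z-1)^j}\cdot\frac{(z-1)^j-B(w)^j(z+1)^j}{w-z}.$$

The last numerator vanishes at $z=w$. Hence the second factor is a polynomial in $z$ of degree at most $j-1$, whose coefficients grow at most polynomially in $y$. It follows that $S(z)=q(z)/(1-z)^j$ for a polynomial $q$ of degree at most $j-1$, and

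$$S(z)+S(-z)=\frac{q(z)(1+z)^j+q(-z)(1-z)^j}{(1-z^2)^j}.$$

This numerator is even and has degree less than $2j$. For $z=i\sqrt{\gamma t}$ the quotient therefore has the form $p(t)/(1+\gamma t)^j$ with $\deg p\le j-1$.

Now subtract $S(z)+S(-z)$ from (3.2). Since $|B(\pm z)|=1$ and $|w\mp z|\ge x$, we get for all $t\ge0$

$$\left|\exp(-t)-\frac{p(t)}{(1+\gamma t)^j}\right|\le\frac1{\pi x}\int_{-\infty}^\infty|F(w)|\,|B(w)|^j\,\mathrm dy,$$

which is the right-hand side of (3.1). Replacing the coefficients of $p$ by their real parts does not increase the error. □

The theorem follows by taking $x=1$.

THEOREM 3.2. *Let $0<\gamma<1$ and $c=(1-\gamma)/\gamma$. Then for all $j\ge1$,*

$$E_j^{j-1}(\gamma)\le\exp\left(5/\gamma-2\sqrt{2cj}\right).$$

*In particular, (1.2) holds with $\kappa_j=\exp\big(5/(\gamma\sqrt j)-\sqrt{2c}\big)$.*

*Proof.* Put $x=1$ and $s=4+y^2$. Then $|B(1+iy)|^2=1-4/s\le\exp(-4/s)$. Using $1/\gamma=1+c$ and $cs+2j/s\ge2\sqrt{2cj}$, we bound the integrand in (3.1) by

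$$\exp\left(\frac5\gamma-s-cs-\frac{2j}s\right)\le\exp\left(\frac5\gamma-2\sqrt{2cj}\right)\exp(-y^2).$$

The integral of $\exp(-y^2)$ is $\sqrt\pi<\pi$. □

This completes the proof of the theorem of van den Eshof and Hochbruck. The rest of the paper is not needed for it.

**3.1. A sharper bound.** Letting the line of integration move with $j$ improves the order of decay and removes the restriction on $\gamma$.

THEOREM 3.3. *For all $\gamma>0$ and $j\ge1$,*

$$E_j^{j-1}(\gamma)\le3\exp\left(\frac1\gamma-\frac32\left(\frac{j^2}\gamma\right)^{1/3}\right).$$

*Proof.* Let $N=(j^2/\gamma)^{1/3}$. If $N<1/2$, the right-hand side exceeds $3\exp(-3/4)>1$ and we may take $p=0$. Otherwise choose $x=\frac12\sqrt{\gamma N}$ and put $s=(1+x^2+y^2)/\gamma$. With $u=2x/(\gamma s)\in(0,1]$ we have

$$|B(x+iy)|^2=\frac{1-u}{1+u}\le\exp(-2u),\qquad ju=\frac{N^2}s .$$

The integrand in (3.1) is thus at most

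$$\exp\left(\frac1\gamma+\frac N2-s-\frac{N^2}s\right)=\exp\left(\frac1\gamma-\frac32N\right)\exp\left(-\frac{(s-N)^2}s\right).$$

The last factor never exceeds one. For $|y|\ge2x$ we have $\sqrt s\ge|y|/\sqrt\gamma\ge\sqrt N$, and so

$$\frac{(s-N)^2}{s}\ge\big(\sqrt s-\sqrt N\big)^2\ge\frac{(|y|-2x)^2}{\gamma}.$$

The integral of the last factor is therefore at most $4x+\sqrt{\pi\gamma}$. Division by $\pi x$ gives $4/\pi+2/\sqrt{\pi N}$, which is less than $3$ because $N\ge1/2$. □

We now return to the matrix problem. Let $\|v\|=1$, and suppose that $m$ Lanczos steps for $(I+\gamma A)^{-1}$ and $v$, with exact arithmetic and exact solves, have produced the orthonormal basis $V_m$. The approximation to $\exp(-\tau A)v$ is

$$y_m(\tau)=V_m\exp(-\tau\widetilde T_m)e_1,\qquad\widetilde T_m=\frac1\gamma(T_m^{-1}-I),\qquad T_m=V_m^*(I+\gamma A)^{-1}V_m.$$

The passage from (1.1) to this vector is the standard argument of [5] and [8, Lemma 3.1], which we include for completeness.

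COROLLARY 3.4. *Let $A$ be symmetric with all eigenvalues at least $\mu\ge0$. Let $\tau,\gamma>0$, $m\ge2$ and $\widetilde\gamma=\gamma/(\tau(1+\gamma\mu))$. Then*

$$\|y_m(\tau)-\exp(-\tau A)v\|\le6\exp\left(-\tau\mu+\frac1{\widetilde\gamma}-\frac32\left(\frac{(m-1)^2}{\widetilde\gamma}\right)^{1/3}\right).$$

*Proof.* The eigenvalues of $T_m$ lie in $(0,(1+\gamma\mu)^{-1}]$, so those of $\widetilde T_m$ lie in $[\mu,\infty)$. For $p\in\Pi_{m-2}$ set

$$g(\lambda)=\exp(-\tau\mu)\frac{p(t)}{(1+\widetilde\gamma t)^{m-1}},\qquad t=\tau(\lambda-\mu).$$

Since $1+\widetilde\gamma t=(1+\gamma\lambda)/(1+\gamma\mu)$, the function $g$ is a polynomial of degree at most $m-1$ in $(1+\gamma\lambda)^{-1}$. The Lanczos process is exact for such polynomials, that is, $g(A)v=V_mg(\widetilde T_m)e_1$. The error is therefore at most $2\sup_{\lambda\ge\mu}|\exp(-\tau\lambda)-g(\lambda)|$. The infimum of this expression over $p$ is $2\exp(-\tau\mu)E_{m-1}^{m-2}(\widetilde\gamma)$, and Theorem 3.3 applies. □

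**3.2. Discussion.** Several ingredients of our argument have a history. The kernel in the definition of $S$ is the Hermite–Walsh kernel for rational interpolation with prescribed poles [9]. The function $F B^j$ goes back to Andersson [1], who analyzed it by the saddle point method for shifts proportional to $1/j$. Forming $S(z)+S(-z)$ plays the role of the Faber transform in his approach.

The proof in [8] depends on the least squares analysis of [6], an exposition of which can be found in [7, Section 4.2]. It then majorizes a rational weight in the resulting integral, computes the exact maximum of an auxiliary function, and takes a limit. Lemma 3.1 replaces the least squares analysis, and the inequality of arithmetic and geometric means replaces the remaining steps.

The closest work is that of Xue and Zhang [10]. They expand $\exp(-t)$ in Chebyshev polynomials of $\xi=(1-\gamma t)/(1+\gamma t)$ and write each coefficient $a_n$ as an integral of a Gaussian times a power of a Möbius function. After a rotation of the plane, this is $FB^n$ with an additional weight, and they too integrate along a straight line. They locate the saddle points, expand around them, and then pass from the coefficients to the approximation error. This gives precise asymptotics, which we do not obtain. What Lemma 3.1 adds is that a single integral bounds the error itself, with numerator degree $j-1$ and on any line $x>0$. There is then no series to sum and no saddle point to find, and the bounds hold for every $j$.

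The order $j^{2/3}$ and the constant $3/2$ in Theorem 3.3 are known from such asymptotics; see Miller [3] and Boyd [2] for earlier work on the decay of Chebyshev coefficients. For fixed $\gamma>0$ and $N_n=(n^2/\gamma)^{1/3}$, Corollary 4.4 of [10] states that

$$a_n=(-1)^nC_\gamma\,n^{-2/3}\exp\left(-\tfrac32N_n\right)\left[\cos\left(\tfrac{3\sqrt3}2N_n+\tfrac\pi3\right)+\mathcal O(n^{-2/3})\right]$$

with $C_\gamma>0$. The cosine does not tend to zero, since its argument tends to infinity in steps that tend to zero. As $|a_{j+1}|\le2E_j^{j-1}(\gamma)$, their result shows that the constant $3/2$ cannot be increased.

Lemma 3.1 also covers the shift $\gamma=\sqrt2/j$ recommended by Andersson. Take $x=1/\sqrt2$ and $s=3/2+y^2$. The integrand in (3.1) is then $\exp(jh(s))$, where

$$h(s)=\frac{2-s}{\sqrt2}+\frac12\log\frac{s-\sqrt2}{s+\sqrt2},\qquad h'(s)=\frac{4-s^2}{\sqrt2\,(s^2-2)}.$$

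Thus $h(s)\le h(2)=\log(\sqrt2-1)$, and also $h(s)\le(\frac12-y^2)/\sqrt2$. We use the first bound for $j-1$ of the factors $\exp(h(s))$ and the second for the remaining one. This gives, for all $j\ge1$,

$$E_j^{j-1}(\sqrt2/j)\le\frac{2^{3/4}\exp(1/\sqrt8)}{\sqrt\pi}\,(\sqrt2-1)^{j-1}<2(\sqrt2-1)^{j-1}.$$

This is the upper bound in Andersson's theorem, which is quoted as Theorem 3.2 in [8]. His matching lower bound and the optimality of this shift are not reproved here.

**4. Summary and outlook.** Cauchy's formula on a strip bounds the error (1.1), for $k=j-1$, by the integral (3.1). Three choices of the line of integration give the theorem of van den Eshof and Hochbruck, an explicit bound of order $\exp(-\frac32(j^2/\gamma)^{1/3})$ for every fixed shift, and Andersson's geometric upper bound. The proof of Lemma 3.1 uses only that $F$ is even, analytic in the strip and rapidly decaying there. It would be interesting to adapt it to the $\phi$-functions of exponential integrators, which decay only algebraically.
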